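\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ed}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Theorem}[Definition]{Theorem}

\title{Convergence of Time Discrete Optimal Transport\\
on Graphs via Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

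\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Erbar, Rumpf, Schmitzer and Simon
that the Galerkin time discretization of the Benamou--Brenier action on a
finite graph $\Gamma$-converges, and that its minimizers converge to
geodesics. The nodal values of the recovery sequence are averages of the
given curve over overlapping time windows. The inequalities of Jensen and
Cauchy--Schwarz then bound the discrete action by $1+O(\sqrt h)$ times the
continuous one, with a constant that depends on none of the data.
Vanishing densities need no special treatment. Finally, the argument shows
that the discrete momenta converge strongly.
\end{abstract}

\section{Introduction}

The Benamou--Brenier formula \cite{BB00} expresses the squared
$2$-Wasserstein distance as the least kinetic action of a solution to the
continuity equation. Maas \cite{Ma11} used an analogous formula to define a
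distance $\W$ between probability densities on a finite reversible Markov
chain, see also \cite{Mi11,CHLZ12}. Here the mass available on an edge is a
concave mean $\theta$ of the densities at its two ends. For the logarithmic
mean this geometry turns the heat flow into the gradient flow of the entropy,
and it underlies the discrete Ricci curvature of \cite{EM12}.
\medskip

To compute $\W$, Erbar, Rumpf, Schmitzer and Simon \cite{ERSS20} take
densities that are piecewise affine in time and momenta that are piecewise
constant, and evaluate the action at the midpoint of each time step. Their
main theorem is the $\Gamma$-convergence of this discretization
\cite[Theorem~3.6]{ERSS20}, from which they deduce the convergence of discrete
geodesics \cite[Theorem~3.8]{ERSS20}. For a recent application to barycenters
we refer to \cite{GM26}.

The difficult part is the recovery sequence. A curve cannot simply be
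interpolated: if a vertex is empty at two consecutive grid times and mass
passes through it in between, the discrete action is infinite. In
\cite{ERSS20} the curve is therefore made positive by mixing it with the
uniform density. The boundary values are restored in two boundary layers,
using auxiliary paths whose continuous and discrete actions are estimated
separately. A H\"older estimate then ties the amount of added mass to the step
size. Lavenant \cite{La21} treats the same time discretization together with a
refinement in space, by closely related techniques that also begin by
regularizing the curve. Rates for discretizations of classical optimal
transport are given in \cite{NT21} for smooth solutions, and in \cite{IL26}
for general data and a different scheme based on the dual problem.

\subsubsection*{Contribution}
We replace this construction by a single formula. The value at the $i$-th grid
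point is the average of the curve over a window $J_i$, and consecutive windows
are shifted by the fraction $1/k$ of their length. The density and the
momentum on the $i$-th time step are then both averages over
$J_i\cup J_{i+1}$, so whenever the average of the momentum sees a flux, the
average of the density sees the mass that carries it. For $N$ time steps this
gives
\[
 \text{discrete action}\ \le\ \frac{k+3}{k}\cdot\frac{N}{N-k}\cdot
 \text{continuous action},
\]
and it remains to take $k=\lfloor\sqrt N\rfloor$. No mass is added, no
auxiliary path is inserted, and the estimate involves no modulus of
continuity. Of $\theta$ it uses only continuity and concavity. We obtain both
theorems of \cite{ERSS20} without using any result of that paper, and in
addition the bound $\W_h^2\le(1+O(\sqrt h))\W^2$ and strong convergence of the
momenta.

Several ingredients are known. Extending a curve by constants, rescaling time,
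convolving and using convexity is how Erbar and Maas smooth curves in
continuous time \cite[proof of Lemma~2.9]{EM12}, and window averages are the
classical Steklov means. The step we have not found in the literature is to
estimate the \emph{discrete} action of such averages directly, although
density and momentum are then averaged with different weights. The lower bound
follows the standard weak compactness argument for velocity fields,
cf.~\cite[Section~5.4]{AGS08}. The path in Lemma~\ref{lem:finite} is taken from
\cite[Proposition~3.3]{ERSS20}, and it plays no role in the
$\Gamma$-convergence.

\subsubsection*{Organization}
Section~\ref{sec:graphs} fixes the setting and records two elementary bounds.
Section~\ref{sec:discr} recalls the discretization, proves the estimate above
(Proposition~\ref{prop:window}) and derives the two convergence theorems.

\section{Transport on finite graphs}\label{sec:graphs}

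\subsection{Action and distance}

Let $\X$ be a finite set with at least two points, and let
$Q:\X\times\X\to[0,\infty)$, $Q(x,x)=0$, be the rates of an irreducible Markov
chain that is reversible with respect to the probability vector $\pi>0$. The
edge set is $\Ed=\{(x,y):Q(x,y)>0\}$, and $e=(x,y)$ has weight
$w_e=\frac12Q(x,y)\pi(x)$. Densities belong to $\R^\X$ and momenta to
$\R^\Ed$, with inner products
\[
 \langle\phi,\psi\rangle_\pi=\sum_{x\in\X}\phi(x)\psi(x)\pi(x),\qquad
 \langle m,n\rangle_Q=\sum_{e\in\Ed}w_e\,m_e\,n_e .
\]
All norms below are formed with these inner products. We write $\Pc(\X)$ for
the compact set of all $\rho\ge0$ with $\langle1,\rho\rangle_\pi=1$. The
operators
\[
 (\nabla\phi)_{(x,y)}=\phi(x)-\phi(y),\qquad
 (\dv m)(x)=\frac12\sum_{y:(x,y)\in\Ed}Q(x,y)\big(m_{(y,x)}-m_{(x,y)}\big)
\]
satisfy $\langle\phi,\dv m\rangle_\pi=-\langle\nabla\phi,m\rangle_Q$.
Throughout, $\rho_A,\rho_B\in\Pc(\X)$ are fixed.

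\begin{Definition}[Continuity equation]
A pair of integrable functions $\rho:[0,1]\to\R^\X$, $m:[0,1]\to\R^\Ed$ belongs
to $\CE=\CE(\rho_A,\rho_B)$ if, for all $\varphi\in C^1([0,1],\R^\X)$,
\begin{equation}\label{eq:weak}
 \int_0^1\langle\partial_t\varphi,\rho\rangle_\pi
 +\langle\nabla\varphi,m\rangle_Q\dd t
 =\langle\varphi(1),\rho_B\rangle_\pi-\langle\varphi(0),\rho_A\rangle_\pi .
\end{equation}
\end{Definition}

Let $M(t)=\int_0^tm\dd s$. After an integration by parts, \eqref{eq:weak} is
equivalent to
\begin{equation}\label{eq:CE}
 \rho(t)=\rho_A-\dv M(t)\quad\text{for a.e.\ }t,\qquad \rho_B=\rho_A-\dv M(1).
\end{equation}
We always use the continuous representative of $\rho$ given by this formula.
It satisfies $\langle1,\rho(t)\rangle_\pi=1$ for all $t$.

Let $\theta:[0,\infty)^2\to[0,\infty)$ be continuous and concave with
$\theta(s,t)\ge\min\{s,t\}$. Every mean admitted in \cite{ERSS20} has these
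properties, the last one because it is monotone in both arguments and
$\theta(s,s)=s$. Put $\theta=-\infty$ outside $[0,\infty)^2$, and abbreviate
$\theta_e(\rho)=\theta(\rho(x),\rho(y))$ for $e=(x,y)$.

\begin{Definition}[Action, energy and distance]
For measurable $\rho$ and $m$ let
\[
 \A(\rho,m)=\sum_{e\in\Ed}w_e\int_0^1\Phi\big(\theta_e(\rho),m_e\big)\dd t,
 \qquad
 \Phi(a,b)=\begin{cases}b^2/a&\text{if }a>0,\\ 0&\text{if }a=b=0,\\
 +\infty&\text{otherwise.}\end{cases}
\]
On the space $\mathcal M=\mathcal M([0,1],\R^\X\times\R^\Ed)$ of finite vector
measures, the energy $\E$ equals $\A$ on $\CE$ and $+\infty$ elsewhere. The
distance is $\W(\rho_A,\rho_B)=\sqrt{\inf\E}$.
\end{Definition}

Every vertex lies on an edge, so finite action forces $\rho\ge0$ a.e. Moreover,
for $a,c\in[0,\infty)$,
\begin{equation}\label{eq:Phi}
 \Phi(a,b)\le c\quad\Longleftrightarrow\quad b^2\le ac .
\end{equation}
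This includes the case $a=0$, and it is the reason why empty vertices need no
separate discussion.

\subsection{Elementary bounds}

In the first lemma the action is evaluated at a second curve $\sigma$, so that
it covers continuous and discrete paths at once.

\begin{Lemma}[Bounds from the action]\label{lem:bounds}
Let $(\rho,m)\in\CE$, and let $\sigma:[0,1]\to\Pc(\X)$ be measurable with
$E=\A(\sigma,m)<\infty$. Then $m_e=\sqrt{\theta_e(\sigma)}\,v_e$ for some $v$
with $\|v\|_{L^2}^2=E$. With a constant $C=C(\X,Q,\theta)$,
\[
 \|m\|_{L^2}\le C\sqrt E,\qquad \|\rho(t)-\rho(s)\|_\pi\le C\sqrt{E\,|t-s|}.
\]
\end{Lemma}
\begin{proof}
Take $v_e=m_e/\sqrt{\theta_e(\sigma)}$ where $\theta_e(\sigma)>0$, and $v_e=0$
elsewhere. The first inequality holds because $\theta_e$ is bounded on
$\Pc(\X)$. The second follows from it by \eqref{eq:CE} and the Cauchy--Schwarz
inequality.
\end{proof}

\begin{Lemma}[Finiteness of the distance]\label{lem:finite}
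$\W(\rho_A,\rho_B)<\infty$.
\end{Lemma}
\begin{proof}
By irreducibility the kernel of $\nabla$ consists of the constants, so the range
of $\dv$ consists of the functions with zero $\pi$-mean. Choose $p$ with
$\dv p=\rho_A-1$. For $t\in[0,\frac12]$ the pair
$\rho(t)=(1-4t^2)\rho_A+4t^2$, $m(t)=8tp$ solves $\partial_t\rho+\dv m=0$ and
joins $\rho_A$ to the constant density $1$. Since $\theta_e(\rho(t))\ge4t^2$, we
have $\Phi(\theta_e(\rho),m_e)\le16p_e^2$. On $[\frac12,1]$ run the
corresponding path for $\rho_B$ backwards.
\end{proof}

\section{Time discretization}\label{sec:discr}

\subsection{The Galerkin scheme}

Let $N\ge2$, $h=1/N$, $t_i=ih$ and $I_i=[t_i,t_{i+1})$.

\begin{Definition}[Discrete energy and distance \cite{ERSS20}]
The set $\CE_h$ consists of those $(\rho_h,m_h)\in\CE$ for which $\rho_h$ is
affine and $m_h$ is constant on each $I_i$. For such a pair let
\[
 \bar\rho_h=\tfrac12\big(\rho_h(t_i)+\rho_h(t_{i+1})\big)\ \text{ on }I_i,
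 \qquad \E_h(\rho_h,m_h)=\A(\bar\rho_h,m_h).
\]
On $\mathcal M\setminus\CE_h$ put $\E_h=+\infty$. Finally,
$\W_h(\rho_A,\rho_B)=\sqrt{\inf\E_h}$.
\end{Definition}

In nodal form the constraint reads $\rho_h(t_0)=\rho_A$, $\rho_h(t_N)=\rho_B$ and
$\rho_h(t_{i+1})-\rho_h(t_i)+h\dv m_h(t_i)=0$, which is the Galerkin equation of
\cite{ERSS20}. Finite energy implies that $\bar\rho_h$ takes values in $\Pc(\X)$.
The nodal values themselves may be negative.

\subsection[Gamma-convergence]{$\Gamma$-convergence and discrete geodesics}

We begin with the construction of the recovery sequence.

\begin{Proposition}[Moving averages]\label{prop:window}
Let $k$ be an integer with $1\le k<N$, and let $\E(\rho,m)<\infty$. Then there is
$(\rho_h,m_h)\in\CE_h$ with
\begin{equation}\label{eq:main}
 \E_h(\rho_h,m_h)\le\frac{k+3}{k}\cdot\frac{N}{N-k}\;\E(\rho,m).
\end{equation}
The primitives $M_h$ of $m_h$ and $M$ of $m$ satisfy
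\begin{equation}\label{eq:close}
 \|M_h-M\|_\infty\le
 \sup\Big\{\|M(t)-M(s)\|_Q:\ |t-s|\le\tfrac{k+1}{N-k}\Big\}.
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Construction:}
Extend $m$ by zero to $\R$, and accordingly $M$ and $\rho=\rho_A-\dv M$ by
constants. Let $\tau=1/(N-k)$ and define the windows
\[
 J_i=[(i-k)\tau,\,i\tau],\qquad U_i=J_i\cup J_{i+1}.
\]
Let $M_h$ be the continuous, piecewise affine function with
\[
 M_h(t_i)=\frac1{k\tau}\int_{J_i}M\dd s\qquad(i=0,\dots,N),
\]
and put $m_h=\partial_tM_h$ and $\rho_h=\rho_A-\dv M_h$. Since $J_0=[-k\tau,0]$
and $J_N=[1,1+k\tau]$, we have $M_h(0)=0$ and $M_h(1)=M(1)$. Hence
$(\rho_h,m_h)\in\CE_h$ by \eqref{eq:CE}. Also $t_i\in J_i$, so each $t\in I_i$
lies in the interval $U_i$ of length $(k+1)\tau$, and $M_h(t)$ is a weighted
average of $M$ over $U_i$. This gives \eqref{eq:close}.
\medskip

\emph{One time step:}
Fix an edge $e$ and $0\le i<N$. The function $f_e=\Phi(\theta_e(\rho),m_e)$ is
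integrable and vanishes outside $[0,1]$, and $m_e^2=\theta_e(\rho)f_e$ a.e. Let
$\psi_i=\frac12(\mathbf 1_{J_i}+\mathbf 1_{J_{i+1}})$. Then $\psi_i/(k\tau)$ is a
probability density and $\bar\rho_h(t_i)=\frac1{k\tau}\int\psi_i\rho\dd r$, so
Jensen's inequality yields
\begin{equation}\label{eq:jensen}
 \int_{U_i}\psi_i\,\theta_e(\rho)\dd r\le k\tau\,\theta_e(\bar\rho_h(t_i)).
\end{equation}
Since $J_{i+1}=J_i+\tau$, Fubini's theorem gives
\[
 h\,|m_{h,e}(t_i)|
 =\frac1{k\tau}\bigg|\int_{J_i}\int_s^{s+\tau}m_e(r)\dd r\dd s\bigg|
 \le\frac1k\int_{U_i}|m_e|\dd r .
\]
We write $|m_e|=\sqrt{\psi_i\theta_e(\rho)}\,\sqrt{f_e/\psi_i}$ on $U_i$ and apply
the Cauchy--Schwarz inequality and \eqref{eq:jensen}:
\[
 h^2\,m_{h,e}(t_i)^2\le\frac\tau k\;\theta_e(\bar\rho_h(t_i))
 \int_{U_i}\frac{f_e}{\psi_i}\dd r .
\]
By \eqref{eq:Phi} this means
\begin{equation}\label{eq:step}
 h\,\Phi\big(\theta_e(\bar\rho_h(t_i)),m_{h,e}(t_i)\big)
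 \le\frac{\tau}{kh}\int_{U_i}\frac{f_e}{\psi_i}\dd r .
\end{equation}

\emph{Summation:}
Almost every $r\in[0,1]$ lies in exactly $k$ consecutive windows. Hence
$\psi_i(r)$ equals $1$ for $k-1$ indices, $\frac12$ for two indices and $0$ for all
others, and
\[
 \sum_{i:\,r\in U_i}\frac1{\psi_i(r)}=(k-1)+2\cdot2=k+3 .
\]
Multiply \eqref{eq:step} by $w_e$ and sum over $i$ and $e$. As $\tau/h=N/(N-k)$, we
obtain \eqref{eq:main}.
\end{proof}

From now on $k=\lfloor\sqrt N\rfloor$, and $\lambda_h$ denotes the factor in
\eqref{eq:main}.

\begin{Corollary}\label{cor:upper}
For all $N\ge2$ we have
$\W_h(\rho_A,\rho_B)^2\le\lambda_h\W(\rho_A,\rho_B)^2$. For $N\ge4$,
\[
 \lambda_h\le1+\frac{4}{\lfloor\sqrt N\rfloor-1}=1+O(\sqrt h).
\]
\end{Corollary}
\begin{proof}
Take the infimum in \eqref{eq:main}. For $k\ge2$, the inequality $k^2\le N$ gives
$N/(N-k)\le k/(k-1)$.
\end{proof}

The next lemma provides both compactness and the lower bound.

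\begin{Lemma}[Compactness and lower semi-continuity]\label{lem:compact}
Let $\E_h(\rho_h,m_h)$ be bounded along a sequence $h\to0$. Then $(\rho_h,m_h)$ is
bounded in $C^{0,\frac12}\times L^2$. Along a subsequence, $\rho_h\to\rho$
uniformly, $m_h\rightharpoonup m$ in $L^2$, and
\[
 \E(\rho,m)\le\liminf_{h\to0}\E_h(\rho_h,m_h).
\]
If $\E_h(\rho_h,m_h)\to\E(\rho,m)$ along this subsequence, then $m_h\to m$ strongly
in $L^2$.
\end{Lemma}
\begin{proof}
Lemma~\ref{lem:bounds} with $\sigma=\bar\rho_h$ gives the bounds, and it gives
$m_{h,e}=\sqrt{\theta_e(\bar\rho_h)}\,v_{h,e}$ with
$\|v_h\|_{L^2}^2=\E_h(\rho_h,m_h)$. By the Arzel\`a--Ascoli theorem and weak
compactness, there is a subsequence along which $\rho_h\to\rho$ uniformly and
$v_h\rightharpoonup v$ in $L^2$. By the H\"older bound also $\bar\rho_h\to\rho$
uniformly. So $\rho$ takes values in $\Pc(\X)$, and
$\sqrt{\theta_e(\bar\rho_h)}\to\sqrt{\theta_e(\rho)}$ uniformly. Therefore
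$m_h\rightharpoonup m$, where $m_e=\sqrt{\theta_e(\rho)}\,v_e$, and \eqref{eq:weak}
passes to the limit. By \eqref{eq:Phi},
\[
 \E(\rho,m)\le\|v\|_{L^2}^2\le\liminf_{h\to0}\|v_h\|_{L^2}^2
 =\liminf_{h\to0}\E_h(\rho_h,m_h).
\]
If the energies converge to $\E(\rho,m)$, then $\|v_h\|_{L^2}\to\|v\|_{L^2}$. Hence
$v_h$ converges strongly, and so does $m_h$.
\end{proof}

\begin{Theorem}[$\Gamma$-convergence of the energies]\label{thm:gamma}
For all $\rho_A,\rho_B\in\Pc(\X)$, the functionals $\E_h$ $\Gamma$-converge to $\E$
as $h\to0$ with respect to weak$*$ convergence in $\mathcal M$. That is, for every
$(\rho,m)\in\mathcal M$,
\begin{itemize}
\item[(i)] $\E(\rho,m)\le\liminf_{h\to0}\E_h(\rho_h,m_h)$ whenever
$(\rho_h,m_h)\overset{*}{\rightharpoonup}(\rho,m)$;
\item[(ii)] $\limsup_{h\to0}\E_h(\rho_h,m_h)\le\E(\rho,m)$ for some sequence
$(\rho_h,m_h)\overset{*}{\rightharpoonup}(\rho,m)$.
\end{itemize}
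\end{Theorem}
\begin{proof}
(i) If the lower limit is finite, apply Lemma~\ref{lem:compact} to a subsequence
that attains it. The limit produced by the lemma must be $(\rho,m)$.

(ii) We may assume $\E(\rho,m)<\infty$. Take $(\rho_h,m_h)$ from
Proposition~\ref{prop:window}. The inequality follows from $\lambda_h\to1$. Since
$(k+1)/(N-k)\to0$ and $M$ is uniformly continuous, \eqref{eq:close} shows that
$M_h\to M$, and hence $\rho_h\to\rho$, uniformly. By Lemma~\ref{lem:bounds} the
momenta $m_h$ are bounded in $L^2$. Every weak limit point has primitive $M$, so
$m_h\rightharpoonup m$ in $L^2$.
\end{proof}

\begin{Theorem}[Convergence of minimizers]\label{thm:geodesics}
Let $(\rho_h,m_h)$ minimize $\E_h$, with $h\to0$. Then the sequence is bounded in
$C^{0,\frac12}([0,1],\R^\X)\times L^2((0,1),\R^\Ed)$, and a subsequence converges
strongly in $H^{1,2}\times L^2$ to a minimizer $(\rho,m)$ of $\E$. In particular,
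along this subsequence $\rho_h\to\rho$ in $C^{0,\beta}$ for every
$\beta\in[0,\frac12]$.
\end{Theorem}
\begin{proof}
The energies are bounded by Corollary~\ref{cor:upper} and Lemma~\ref{lem:finite}.
Along the subsequence of Lemma~\ref{lem:compact},
\[
 \inf\E\le\E(\rho,m)\le\liminf_{h\to0}\E_h(\rho_h,m_h)
 \le\limsup_{h\to0}\E_h(\rho_h,m_h)\le\inf\E ,
\]
where the last step is Corollary~\ref{cor:upper} again. So $(\rho,m)$ is a minimizer
and the energies converge. By Lemma~\ref{lem:compact}, $m_h\to m$ strongly in $L^2$.
Then $\partial_t\rho_h=-\dv m_h$ converges strongly too, and $H^{1,2}$ embeds
continuously into $C^{0,\frac12}$.
\end{proof}

\begin{Remark}[Conventions]
In \cite{ERSS20} momenta also have entries for pairs $(x,y)\notin\Ed$. These enter
neither the action nor the constraint. They cannot be bounded, so the convergence of
minimizers has to be read modulo these entries. In Theorem~\ref{thm:gamma} they can
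be carried along as arbitrary measures $\mu$ and recovered by the cell averages
$h^{-1}\mu(I_i)$, with the last cell closed, which converge weakly$*$ to $\mu$.

For $1$-homogeneous $\theta$ one may also extend $\A$ to measures by homogeneity, and
\eqref{eq:weak} in the obvious way. This gives the same $\E$. Indeed, finite action
forces $\rho\ge0$ and $m\ll\sum_x\pi(x)\rho(\cdot,x)$, and spatially constant test
functions in \eqref{eq:weak} show that this sum is the Lebesgue measure.
\end{Remark}

\begin{Remark}[Scope]
The nodal values in Proposition~\ref{prop:window} are averages of probability
densities. Both theorems therefore remain true if non-negativity is imposed at the
grid points, as in \cite{La21}. The estimate of Corollary~\ref{cor:upper} is
one-sided, and we do not claim that its rate is optimal.
\end{Remark}

\end{document}
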